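\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Av}{Av}
\allowdisplaybreaks

\title{Causal isotonic regression without smoothness:\\ minimax exponents under three stochastic orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Isotonic regression needs only an ordering, but the theory for its covariate-adjusted version relies on smoothness of, or convergence rates for, nuisance functions. We determine how well a monotone dose-response curve can be estimated when confounding is also described by order restrictions. We assume a bounded outcome, strong positivity, and $d$ confounders with a bounded copula density. Suppose that the mean outcome increases with the dose in every covariate stratum but depends arbitrarily on the confounders. Suppose also that the exposure increases with the confounders in the usual stochastic order, the hazard rate order, or the likelihood ratio order. For a binary exposure these three assumptions coincide. For a continuous exposure, we show that the minimax $L_1$ risk is $n^{-\min(1/3,\gamma)+o(1)}$ with $\gamma=1/(2d+1)$, $1/(d+1)$ and $1/d$, respectively. The cube-root rate of a randomized trial is attainable if and only if there are at most one, two and three confounders, respectively. The upper bounds carry no logarithmic factors and are attained by rank-based estimators. Within the same limits on $d$, given local regularity conditions and an outcome regression estimator that is uniformly consistent at an arbitrarily slow rate, we also obtain the Chernoff limit that would hold if both nuisance functions were known.
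\end{abstract}

\section{Introduction}

\subsection{Motivation and literature review}

When a continuous exposure is randomized, a bounded monotone dose-response curve can be estimated at rate $n^{-1/3}$ with no smoothness assumption and no choice of scale for the exposure. \citet{wgc}, hereafter WGC, carried isotonic regression over to observational studies by applying it to the doubly-robust pseudo-outcomes of \citet{kennedy}; see also \citet{wc}. Their estimator has a Chernoff limit if the errors in the outcome regression and the conditional exposure density have a product of order $o_P(n^{-1/3})$. \citet{doss} and \citet{cjn} developed likelihood ratio and bootstrap inference for estimators of this kind. \citet{bk} improved rates for smooth dose-response curves through higher-order corrections, and \citet{kw} proved minimax bounds over Sobolev classes.

In this literature, the adjustment for confounding is justified by smoothness or by assumed rates. However, the subject-matter knowledge that makes a dose-response curve monotone often has a counterpart for the confounders: sicker patients receive higher doses, and older workers have longer exposures. Such statements involve no scale and no derivatives. We ask whether they suffice to estimate the curve, and when they preserve the cube-root rate.

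Order restrictions have long been used in causal inference to bound effects or to sign biases \citep{manski,vr}. For estimation, \citet{xo} study a binary exposure with a monotone propensity score, and \citet{mwb} study an outcome regression that is monotone in a scalar feature. \citet{md} estimate stochastically ordered conditional distributions, and \citet{hore} use such an ordering to test conditional independence. We are not aware of a minimax theory for the dose-response curve under order restrictions on a continuous exposure. A new issue arises there. The statement that a confounder raises the exposure has three classical meanings \citep{ss}, which agree for a binary exposure. We find that they lead to three different rates.

\subsection{Parameter of interest and order restrictions}\label{sec:model}

We observe $n$ independent copies of $O=(Y,A,W)\sim P_0$, with outcome $Y\in[0,1]$, exposure $A\in\mathbb R$ and confounders $W\in\mathbb R^d$. Let $F_0$ and $Q_0$ be the distributions of $A$ and $W$. Let $\mu_0(a,w):=E_0(Y\mid A=a,W=w)$, and let $g_0(\cdot,w)$ be the conditional density of $A$ given $W=w$ with respect to $F_0$. The target is
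\[\theta_0(a):=\int\mu_0(a,w)\,Q_0(dw),\]
which is the mean potential outcome at dose $a$ under the identification conditions reviewed by WGC. The loss of an estimator $\hat\theta$ is $\|\hat\theta-\theta_0\|_1:=\int|\hat\theta-\theta_0|\,dF_0$.

We assume that $A$ and the coordinates of $W$ have continuous distributions. We state all conditions on the scale on which each of them is uniform on $[0,1]$. This scale is unknown to the statistician. The conditions refer to fixed versions of $\mu_0$ and $g_0$ on $[0,1]\times[0,1]^d$. Throughout, for a fixed $K>1$, we require:
\begin{description}
\item[(P)] $K^{-1}\le g_0\le K$, and $Q_0$ has a Lebesgue density bounded by $K$.
\end{description}
Write $S_0(a\mid w):=\int_a^1g_0(u,w)\,du$. We consider four conditions on the exposure, each imposed for all pairs with $w\le w'$ coordinatewise:
\begin{description}
\item[(E0)] No restriction.
\item[(E1)] \emph{Usual stochastic order:} $S_0(a\mid w)\le S_0(a\mid w')$ for all $a$.
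\item[(E2)] \emph{Hazard rate order:} $S_0(a\mid w')/S_0(a\mid w)$ is non-decreasing in $a\in[0,1)$.
\item[(E3)] \emph{Likelihood ratio order:} $g_0(a,w')/g_0(a,w)$ is non-decreasing in $a$.
\end{description}
Condition (E1) holds when $A$ is a function of $W$ and independent noise that is non-decreasing in $W$. Proportional hazards models with a monotone risk score satisfy (E2), and exponential families with a monotone natural parameter satisfy (E3). We also consider three conditions on the response:
\begin{description}
\item[(R1)] $\theta_0$ is non-decreasing.
\item[(R2)] $\mu_0(\cdot,w)$ is non-decreasing for every $w$.
\item[(R3)] $\mu_0$ is non-decreasing in $a$ and in each coordinate of $w$.
\end{description}
Condition (R1) is the assumption of WGC, and (R2) is a conditional-mean form of monotone treatment response. Neither restricts how the outcome depends on $W$. In each list, every condition implies those before it. We write $\mathcal M_{ij}$ for the set of distributions satisfying (P), (E$i$) and (R$j$).

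\subsection{Contribution and organization of the article}

Define $\gamma$ by Table~\ref{tab} and put $\rho:=\min(1/3,\gamma)$.

\begin{table}[h]
\centering
\begin{tabular}{l|ccc}
 & (R1) & (R2) & (R3)\\\hline
(E0) no restriction & $0$ & $0$ & $1/(d+1)$\\
(E1) usual stochastic order & $0$ & $1/(2d+1)$ & $1/(d+1)$\\
(E2) hazard rate order & $0$ & $1/(d+1)$ & $1/(d+1)$\\
(E3) likelihood ratio order & $1/d$ & $1/d$ & $1/d$
\end{tabular}
\caption{The exponent $\gamma$. A zero means that no estimator is uniformly consistent.}\label{tab}
\end{table}

Our results are as follows.
\begin{enumerate}
\item Whenever $\gamma>0$, a rank-based estimator has risk $O(n^{-\rho})$ uniformly over $\mathcal M_{ij}$.
\item In all twelve models, the minimax risk is $n^{-\rho+o(1)}$. It has exact order $n^{-1/3}$ if and only if $\gamma\ge1/3$.
\item Under (R2), the limit law of WGC can be attained with one confounder under (E1), two under (E2), and three under (E3). This requires local regularity conditions and a uniformly consistent outcome regression estimator, whose rate may be arbitrarily slow.
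\end{enumerate}

The uniform rates do not follow from a product of nuisance errors. In $\mathcal M_{12}$ and $\mathcal M_{22}$, the function $\mu_0$ may oscillate arbitrarily fast in $w$, and $g_0$ may oscillate arbitrarily fast in $a$. Neither can be estimated at any uniform rate. The regularity needed in the dose comes from the outcome, while the regularity needed in the confounders comes from the exposure.

Section~\ref{sec:est} defines the estimator, Section~\ref{sec:theory} states its properties and the lower bounds, and Section~\ref{sec:end} discusses what remains open. All proofs are in the Supplementary Material.

\section{Proposed approach}\label{sec:est}

\subsection{Review of the estimator for a discrete exposure}

For a discrete exposure, the estimator of WGC is the isotonic regression of the augmented inverse probability weighted estimators at the separate doses. We apply this construction to bins of doses. For an interval $I$, define
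\[\pi_I(w):=P_0(A\in I\mid W=w),\qquad\mu_I(w):=E_0(Y\mid A\in I,W=w),\qquad\theta_I:=\int\mu_I\,dQ_0 .\]
To estimate $\theta_I$, the weights need not be close to $1/\pi_I$. It is enough that their expectations be close to $1/\pi_I$ and that their noise average out.

Inverse sampling \citep{haldane} provides such weights. The number of Bernoulli($p$) trials needed to obtain $m$ successes, divided by $m$, is unbiased for $1/p$. We take the trials from units with similar confounders, located by the ordering of \citet{morton}. This is related to the interpretation of matching counts as density ratio estimators \citep{ldh}. We use separate subsamples for the two nuisance functions, as in \citet{nr}. Under (E3), we factor $\pi_I$ along nested bins and resolve the confounders finely for wide bins and coarsely for narrow ones, in the spirit of sparse grids \citep{smolyak}.

\subsection{Definition of proposed estimator}

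Fix integers $b,m\ge1$ and let $h:=2^{-b}$.
\begin{enumerate}
\item \emph{Bins.} Set aside $\lceil n^{2/3}\rceil$ observations. Cut the exposure axis into $2^b$ bins at their empirical quantiles of orders $h,2h,\dots,1-h$. Since a vanishing fraction of the sample is set aside, we continue to write $n$ for the number of remaining units.

\item \emph{Levels.} In the \emph{single-level} version, set $J:=1$, $h_0:=1$ and $h_1:=h$. In the \emph{multilevel} version, set $J:=\lfloor\log_2b\rfloor+1$ and $h_j:=2^{-\lfloor b2^{j-J}\rfloor}$ for $0\le j\le J$. Merge consecutive runs of $h_j/h$ bins to form the intervals of level $j$. Each bin $I$ then has a chain of ancestors $I_0\supset I_1\supset\dots\supset I_J=I$.

\item \emph{Ordering.} Replace each coordinate of $W$ by $(\text{rank}-1)/n$, interleave the binary digits of these $d$ numbers, and sort the units by the result. Number them $1,\dots,n$ in this order, with indices read modulo $n$.

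\item \emph{Labels.} Independently assign each unit a \emph{group}, uniform on the integers modulo $3$, and a \emph{level}. Level $j<J$ has probability $\alpha_j:=2^{-j-1}$, and level $J$ has the remaining probability $\alpha_J\ge1/2$. Put $m_j:=2^jm$ for $j<J$, and $m_J:=m$.

\item \emph{Weights.} For a bin $I$, a level $j$ and a unit $k$ in group $s$, scan the units $k+1,\dots,k+n-1$. Call a unit a \emph{trial} if it has group $s+1$, level $j$ and exposure in $I_{j-1}$. Call a trial a \emph{success} if its exposure is in $I_j$. Stop at the $m_j$th success or at the end of the list, and let $N_{jk}$ be the number of trials seen. Set
\[\omega_{Ik}:=\prod_{j=1}^J\frac{N_{jk}}{m_j}.\]

\item \emph{Isotonic regression.} For $k$ in group $s$, let $\hat\mu_{Ik}$ be the value at $W_k$ of a $[0,1]$-valued estimator of $\mu_I$ built from group $s+2$. The choice $\hat\mu_{Ik}=0$ is allowed. Compute
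\begin{equation}\label{eq:aipw}
\tilde\theta_I:=\frac1n\sum_{k=1}^n\left\{1_I(A_k)\,\omega_{Ik}\,(Y_k-\hat\mu_{Ik})+\hat\mu_{Ik}\right\}.
\end{equation}
Let $\theta_n$ be the step function given by the equally weighted isotonic regression of the $\tilde\theta_I$, truncated to $[0,1]$.
\end{enumerate}

Under (R3) we use a simpler \emph{matching} version. It replaces \eqref{eq:aipw} by $n^{-1}\sum_kY_{k^+}$, where $k^+$ is the first of the units $k+1,\dots,k+n-1$ with exposure in $I$, and $Y_{k^+}:=0$ if there is none.

\section{Theoretical properties}\label{sec:theory}

\subsection{Invariance}

With $\hat\mu_{Ik}=0$, all three versions use $A$ and $W$ only through ranks. They are therefore invariant to strictly increasing transformations of the exposure and of each confounder. They do not use $K$.

The dimension that matters is that of the variables driving the exposure. Suppose that an arbitrary covariate vector $W$ is independent of $A$ given a known vector of $d$ scores $T=T(W)$. Then $E_0(Y\mid A=a,T)=E_0\{\mu_0(a,W)\mid T\}$. Replacing $W$ by $T$ thus preserves $\theta_0$, (R1) and (R2), and only $T$ needs to satisfy (P) and the exposure ordering.

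\subsection{Rates of convergence}

\begin{thm}[Upper bounds]\label{thm:upper}
Suppose that $\gamma>0$, and take $b=\lceil\rho\log_2n\rceil$, $m=1$ and $\hat\mu_{Ik}=0$. Use the multilevel version under (E3), the single-level version in $\mathcal M_{12}$ and $\mathcal M_{22}$, and the matching version in the remaining models. There is a constant $C$, depending only on $d$ and $K$, such that for all large $n$,
\[\sup_{P_0\in\mathcal M_{ij}}E_0\|\theta_n-\theta_0\|_1\le Cn^{-\rho}.\]
\end{thm}

The exponents can be understood as follows. A bin holds about $nh$ units, so it resolves the confounders at scale $(nh)^{-1/d}$. Under (E1), $\pi_I/h$ is a difference of two monotone functions of size $1/h$, and the weights have relative bias of order $h^{-1}(nh)^{-1/d}$. Under (E2), $\log\pi_I$ is a difference of two monotone functions with bounded ranges, and the factor $h^{-1}$ disappears. Balancing these biases against the binning error $h$ gives $1/(2d+1)$ and $1/(d+1)$. Under (E3), the conditional law of $A$ within an interval depends less on $W$ as the interval shrinks. The widest intervals then dominate the bias. They contain a fixed fraction of the sample, which gives $1/d$.

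\subsection{Optimality}

Let $\mathcal R_n:=\inf_{\hat\theta}\sup_{P_0\in\mathcal M_{ij}}E_0\|\hat\theta-\theta_0\|_1$, where the infimum is over all estimators, possibly randomized.

\begin{thm}[Lower bounds]\label{thm:lower}
There are constants $c,C>0$, depending only on $d$ and $K$, such that for all large $n$,
\[\mathcal R_n\ge\begin{cases}c\,n^{-1/3}&\text{if }\gamma\ge1/3,\\ n^{-\gamma}\exp(-C\sqrt{\log n})&\text{if }0<\gamma<1/3,\\ c&\text{if }\gamma=0.\end{cases}\]
These bounds hold even if $Y$ is binary and $W$ is known to be uniform on $[0,1]^d$.
\end{thm}

Together, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that under (P) and (R2), the cube-root rate is attainable exactly when $d=1$ for the usual stochastic order, $d\le2$ for the hazard rate order, and $d\le3$ for the likelihood ratio order.

The theorems also show which assumptions are redundant. If only the marginal curve is monotone, then among the three orders only the likelihood ratio order permits uniformly consistent estimation. Once that order holds, (R2) and (R3) do not improve the exponent. Conversely, once (R3) holds, (E1) and (E2) do not improve it.

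The proof places perturbations on antichains, as is standard in multivariate isotonic regression \citep{han}. It hides them by matching moments, following \citet{lns}; \citet{zeng} use that technique for treatment effects with many discrete strata. The cases with $\gamma=0$ adapt the argument of \citet{rr}. The new ingredient is the arrangement of the antichains across doses. Under (E3) we perturb a single antichain. Under (E2) we perturb a different antichain in each bin, and under (E1) we perturb on the order of $1/h$ antichains in each bin.

\subsection{Convergence in distribution}

Fix $a\in(0,1)$, and write $\sigma_0^2(u,w):=\mathrm{Var}_0(Y\mid A=u,W=w)$. Let $t_n\to\infty$ with $t_n\le\log n$. We use three further conditions.
\begin{description}
\item[(A1)] $\theta_0$ is differentiable at $a$ with $\theta_0'(a)>0$. For $Q_0$-almost every $w$, the functions $\mu_0(\cdot,w)$, $g_0(\cdot,w)$ and $\sigma_0^2(\cdot,w)$ are continuous at $a$. Moreover, $\kappa_0(a):=E_0\{\sigma_0^2(a,W)/g_0(a,W)\}>0$.
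\item[(A2)] $\max_{I,k}|\hat\mu_{Ik}-\mu_I(W_k)|=o_P(t_n^{-6})$.
\item[(A3)] The function $L(u):=\log\{g_0(u,\mathbf 1)/g_0(u,\mathbf 0)\}$ is differentiable at $a$, where $\mathbf 0$ and $\mathbf 1$ are the extreme corners of $[0,1]^d$.
\end{description}

\begin{thm}[Convergence in distribution]\label{thm:limit}
Take $b=\lceil\log_2(t_nn^{1/3})\rceil$ and $m=\lceil t_n^4\rceil$. Assume (A1), (A2), and one of the following:
\begin{enumerate}
\item[(i)] $P_0\in\mathcal M_{12}$, $d=1$, and the single-level version is used;
\item[(ii)] $P_0\in\mathcal M_{22}$, $d\le2$, and the single-level version is used;
\item[(iii)] $P_0\in\mathcal M_{31}$, $d\le3$, (A3) holds, and the multilevel version is used.
\end{enumerate}
Then, with $\mathbb W$ following the standard Chernoff distribution,
\[n^{1/3}\{\theta_n(a)-\theta_0(a)\}\stackrel{d}{\longrightarrow}\{4\theta_0'(a)\kappa_0(a)\}^{1/3}\,\mathbb W .\]
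\end{thm}

On a scale where $A$ has density $f_0$, the derivative $\theta_0'(a)$ becomes $\theta_0'(a)/f_0(a)$. The limit is then that of Theorem~2 of WGC with both nuisance functions correctly estimated.

Under (E3), $L$ is monotone, so (A3) holds at almost every $a$. If the error in (A2) tends to zero at any rate, the condition holds for a sufficiently slow $t_n$. For example, if $\mu_0$ is H\"older continuous with any positive exponent and the density of $W$ is bounded below, a histogram regression satisfies (A2) with $t_n=\log n$.

A slowly converging outcome estimator cannot raise the limits on $d$ in the minimax sense. Multiplying $Y$ by $\varepsilon_n=n^{-o(1)}\le 1$ in the proof of Theorem~\ref{thm:lower} makes zero an outcome estimator with uniform error at most $\varepsilon_n$, and it leaves the exponents unchanged.

\section{Concluding remarks}\label{sec:end}

Under (P), order restrictions can replace smoothness in adjusting for a small number of confounders or risk scores. How small depends on the sense in which they raise the exposure.

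Several questions remain. When $0<\gamma<1/3$, our bounds identify the exponent but differ by a factor $\exp(C\sqrt{\log n})$. The estimator depends on which model is assumed, and we have not constructed one that adapts across Table~\ref{tab}. Theorem~\ref{thm:limit} concerns a fixed distribution and does not give uniformly valid confidence intervals. Finally, the sample splitting was chosen to simplify the proofs, and we have not studied finite-sample performance.

\clearpage
\section*{Supplementary material: technical results}

We write $x\lesssim y$ if $x\le Cy$ for a constant depending only on $d$ and $K$. In the proof of Theorem~\ref{thm:limit}, constants may also depend on $P_0$ and $a$. We take $n$ large throughout. Except in the proof of Theorem~\ref{thm:lower}, we work on the uniform scale.

In Theorems~\ref{thm:upper} and~\ref{thm:limit}, we have $h\ge n^{-1/3}/(2\log n)$ and $m\le2\log^4n$. The length of a bin is a sum of $hn^{2/3}(1+o(1))$ uniform spacings. By Chernoff's inequality, with probability $1-O(1/n)$ every bin has length $h\{1+O(n^{-1/9})\}$. We condition on a reserved sample with this property. Its complement adds only $O(1/n)$ to the risk, since $\theta_n\in[0,1]$. In particular, $h_j/(2K)\le\pi_{I_j}\le2Kh_j$.

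\subsection*{Supporting lemmas}

The first lemma shows that monotone functions vary slowly along the ordering.

\begin{lemma}\label{lem:order}
If $\phi:[0,1]^d\to[0,V]$ is coordinatewise non-decreasing, then for $1\le l\le n$,
\[E\,\frac1n\sum_{k=1}^n|\phi(W_{k+l})-\phi(W_k)|\lesssim V(l/n)^{1/d}.\]
\end{lemma}

\begin{proof}
If $d=1$, the units are sorted by $W$. The sum is at most $2V$ for $l=1$, and at most $2lV$ in general.

Let $d\ge2$, and choose the integer $q\ge0$ with $2^q\le(n/l)^{1/d}<2^{q+1}$. The units whose rank vectors lie in a given dyadic cube are consecutive in the ordering. Cubes of side $2^{-i}$ fall into at most $d2^{i(d-1)}$ diagonals in the direction $\mathbf 1$. Along a diagonal, every unit in one cube is coordinatewise below every unit in a later cube. Hence the oscillations of $\phi$ over the units in these cubes sum to at most $Vd2^{i(d-1)}$.

Assign each pair $(k,k+l)$ to the smallest dyadic cube of side at least $2^{-q}$ that contains both units. A cube of side $2^{-i}$ with $i<q$ receives at most $2^dl$ pairs, because the shift by $l$ moves at most $l$ units out of each of its children. These pairs contribute at most
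\[\sum_{i<q}2^dl\,Vd\,2^{i(d-1)}\lesssim Vl\,2^{q(d-1)}\le Vn(l/n)^{1/d}.\]

For the remaining pairs, the ranks differ by at most $n2^{-q}$ in each coordinate. Since $n2^{-q}\ge\sqrt n$, Chernoff's inequality shows that, with probability $1-O(1/n)$, all such pairs differ by at most $\delta:=2^{1-q}$ in each coordinate. Extend $\phi$ to $\mathbb R^d$ by projection onto the cube. On this event, the remaining pairs contribute at most $\sum_k\{\phi(W_k+\delta\mathbf 1)-\phi(W_k-\delta\mathbf 1)\}$. By (P), this sum has expectation at most
\[nK\int_{[0,1]^d}\{\phi(w+\delta\mathbf 1)-\phi(w-\delta\mathbf 1)\}\,dw\le2nKVd\delta\lesssim Vn(l/n)^{1/d}.\]
The exceptional event contributes $O(V)$, which is of no larger order.
\end{proof}

Fix a bin $I$, and let $\bar\theta_I$ be the average of $\theta_0$ over $I$. Define
\[p_j:=\pi_{I_j}/\pi_{I_{j-1}},\qquad v_j:=\sup\log p_j-\inf\log p_j .\]
Then $\pi_I=\prod_jp_j$, and (P) gives $e^{v_j}\le K^4$. We call $V_j$ a \emph{variation bound} if there are two coordinatewise non-decreasing functions $\phi_1,\phi_2$, each with range of length at most $V_j$, such that for all $w,w'$,
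\[|\log p_j(w)-\log p_j(w')|\le|\phi_1(w)-\phi_1(w')|+|\phi_2(w)-\phi_2(w')| .\]
Under (E3), let $\nu$ be the Stieltjes measure on $(0,1)$ of the non-decreasing function $L$ defined in (A3). Its total mass is at most $4\log K$.

\begin{lemma}\label{lem:var}
\begin{enumerate}
\item[(a)] In the single-level version, one can take $V_1\lesssim1/h$ under (E1), and $V_1\lesssim1$ under (E2).
\item[(b)] Under (E3), $v_j\le\nu(I_{j-1})$, one can take $V_j=\nu(I_{j-1})$, and $|\theta_I-\bar\theta_I|\lesssim\nu(I)$.
\item[(c)] Under (R2), if $I$ has endpoints $a'<a''$, then $|\theta_I-\bar\theta_I|\le\theta_0(a'')-\theta_0(a')$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\pi_I=S_0(a'\mid\cdot)-S_0(a''\mid\cdot)\ge h/(2K)$. Under (E1), take $\phi_1$ and $\phi_2$ to be these two survival functions multiplied by $2K/h$. Under (E2), write
\[\log\pi_I=\log S_0(a'\mid\cdot)+\log\{1-S_0(a''\mid\cdot)/S_0(a'\mid\cdot)\}.\]
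The first term is non-decreasing in $w$, and the second is non-increasing. By (P), their ranges have lengths at most $2\log K$ and $4\log K$.

(b) The functions $\log\{g_0(\cdot,w)/g_0(\cdot,\mathbf 0)\}$ and $\log\{g_0(\cdot,\mathbf 1)/g_0(\cdot,w)\}$ are non-decreasing and sum to $L$. The increments of the first therefore lie between zero and those of $L$. It follows that for any $w,w'$, comparable or not, $\log\{g_0(\cdot,w)/g_0(\cdot,w')\}$ oscillates by at most $\nu(I')$ on the interior of any interval $I'$. Hence, for subintervals $B,B'$ of $I_{j-1}$, the range of $\log(\pi_B/\pi_{B'})$ has length at most $\nu(I_{j-1})$. This bounds $v_j$.

Now let $B$ be the union of $I_j$ and the part of $I_{j-1}$ to its right. By (E3), $\pi_B/\pi_{I_{j-1}}$ is non-decreasing in $w$ and $\pi_{I_j}/\pi_B$ is non-increasing. Their product is $p_j$, which gives the variation bound.

Finally, on $I$ the densities $g_0(\cdot,w)/\pi_I(w)$ agree with one another within a factor $e^{\nu(I)}$. The uniform density on $I$ is a mixture of them. Thus $|\theta_I-\bar\theta_I|\le e^{\nu(I)}-1\lesssim\nu(I)$.

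(c) Since $\mu_0(a',\cdot)\le\mu_I\le\mu_0(a'',\cdot)$, both $\theta_I$ and $\bar\theta_I$ lie in $[\theta_0(a'),\theta_0(a'')]$.
\end{proof}

The typical length of a level-$j$ scan is at most $\ell_j:=6Km_j/(\alpha_jh_j)$. For $j<J$ we have $h_j\ge\sqrt h$ and $2^j\le b$. Consequently,
\begin{equation}\label{eq:ell}
\ell_j\lesssim4^jm/h_j,\qquad\sum_{j=1}^J\ell_j\lesssim m/h .
\end{equation}
Define
\[\Omega_I:=\exp\Big(\sum_{j=1}^Jv_j\Big),\qquad\beta_I:=\frac1n+\sum_{j=1}^JK^{4j}V_j\,(\ell_j/n)^{1/d}.\]
Fix a group $s$. Let $\mathcal G$ be generated by all the confounders, all the labels, and the data in group $s+2$. For the analysis, define $N_{jk}$ for every unit $k$ by scanning group $s+1$, and put
\[X_{jk}:=p_j(W_k)N_{jk}/m_j,\qquad X_k:=\prod_{j=1}^JX_{jk}.\]
For $k$ in group $s$, we then have $X_k=\pi_I(W_k)\omega_{Ik}$. We write $\sum_{k\in s}$ for a sum over that group.

\begin{lemma}\label{lem:weights}
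We have $E(X_k^4\mid\mathcal G)\lesssim\Omega_I^4$, and
\[\frac1n\sum_kE\big|E(X_k\mid\mathcal G)-1\big|\lesssim\beta_I,\qquad\frac1n\sum_kE|X_k-1|\lesssim\Omega_Im^{-1/2}+\beta_I .\]
Moreover, for any $\mathcal G$-measurable $c_k\in[-1,1]$,
\[E\,\mathrm{Var}\Big(\frac1n\sum_{k\in s}c_kX_k\ \Big|\ \mathcal G\Big)\lesssim\frac{\Omega_I^2\,m}{nh}.\]
\end{lemma}

\begin{proof}
\emph{Moments.} Given $\mathcal G$, the variables $X_{1k},\dots,X_{Jk}$ use disjoint sets of units and are independent. Condition also on which units are level-$j$ trials. The successes are then independent, with probabilities $p_j(W_i)\ge p:=e^{-v_j}p_j(W_k)$. Thus $N_{jk}$ is stochastically smaller than the waiting time $N$ for $m_j$ successes in Bernoulli($p$) trials. Since $E\{N(N+1)\cdots(N+q-1)\}=m_j(m_j+1)\cdots(m_j+q-1)/p^q$, we obtain
\[E(X_{jk}\mid\mathcal G)\le e^{v_j},\qquad E(X_{jk}^4\mid\mathcal G)\le\exp(4v_j+6/m_j).\]
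The first claim follows because $\sum_j1/m_j\le2$.

\emph{Length of a scan.} Let $R_{jk}$ be the lag of the $m_j$th success, with $R_{jk}:=n$ if there is none. Given only $\mathbf W:=(W_1,\dots,W_n)$, each unit is independently a level-$j$ success with probability at least $m_j/\ell_j$. Let $T$ be the number of successes at lags $1,\dots,l-1$. Markov's inequality applied to $e^{-T/m_j}$ gives
\begin{equation}\label{eq:reach}
P(R_{jk}\ge l\mid\mathbf W)=P(T<m_j\mid\mathbf W)\le e^2\exp\{-l/(2\ell_j)\},\qquad1\le l\le n .
\end{equation}

\emph{Bias.} Write $X_{jk}-1=U_{jk}+D_{jk}$, where
\[U_{jk}:=\frac1{m_j}\sum_i\{p_j(W_i)-1_{I_j}(A_i)\}\]
and the sum runs over the trials seen in the scan. Optional stopping gives $E(U_{jk}\mid\mathcal G)=0$ and $E(U_{jk}^2\mid\mathcal G)\le1/m_j$. The remainder satisfies
\[|D_{jk}|\le\frac1{m_j}\sum_i|p_j(W_k)-p_j(W_i)|+1\{R_{jk}=n\}.\]
Given $\mathbf W$, unit $k+l$ is a trial with probability $\alpha_j\pi_{I_{j-1}}(W_{k+l})/3$, independently of the event $\{R_{jk}\ge l\}$. In addition,
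\[\pi_{I_{j-1}}(w')\,|p_j(w)-p_j(w')|\lesssim h_j|\log p_j(w)-\log p_j(w')| .\]
By \eqref{eq:reach}, it follows that
\[E(|D_{jk}|\mid\mathbf W)\lesssim\sum_{l=1}^{n-1}\frac{e^{-l/(2\ell_j)}}{\ell_j}\,|\log p_j(W_k)-\log p_j(W_{k+l})|+e^{-n/(2\ell_j)} .\]
Lemma~\ref{lem:order} then gives $n^{-1}\sum_kE|D_{jk}|\lesssim V_j(\ell_j/n)^{1/d}+e^{-n/(2\ell_j)}$.

Now use the identity $X_k-1=\sum_j(X_{jk}-1)\prod_{i<j}X_{ik}$. By conditional independence of the levels,
\begin{align*}
|E(X_k\mid\mathcal G)-1|&\le\sum_jK^{4j}E(|D_{jk}|\mid\mathcal G),\\
E(|X_k-1|\mid\mathcal G)&\le\Omega_I\sum_jm_j^{-1/2}+\sum_jK^{4j}E(|D_{jk}|\mid\mathcal G).
\end{align*}
We have $\sum_jm_j^{-1/2}\lesssim m^{-1/2}$. Also $n/\ell_j\gtrsim\sqrt n$ and $J\lesssim\log\log n$, so that $\sum_jK^{4j}e^{-n/(2\ell_j)}\lesssim1/n$. This proves the second and third claims.

\emph{Covariances.} Let $k$ and $k'=k+l$ be distinct units of group $s$, with $1\le l<n$. Define the events $B:=\{\max_jR_{jk}<l\}$ and $B':=\{\max_jR_{jk'}<n-l\}$. The variables $X_k1_B$ and $X_{k'}1_{B'}$ depend on exposures in disjoint arcs of the cycle, so they are independent given $\mathcal G$. By H\"older's inequality and the fourth moment bound,
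\[|\mathrm{Cov}(X_k,X_{k'}\mid\mathcal G)|\lesssim\Omega_I^2\big\{P(B^c\mid\mathcal G)^{1/4}+P(B'^c\mid\mathcal G)^{1/4}\big\}.\]
By Jensen's inequality and \eqref{eq:reach}, the expectation of the right side is at most a constant times $\Omega_I^2\sum_j\{e^{-l/(8\ell_j)}+e^{-(n-l)/(8\ell_j)}\}$. Sum over $k$ and $l$, add the diagonal terms, and apply \eqref{eq:ell}.
\end{proof}

We can now compare $\tilde\theta_I$ with an expression that uses the true nuisance functions. Define
\[\xi_I:=\frac1n\sum_{k=1}^n1_I(A_k)\frac{Y_k-\mu_I(W_k)}{\pi_I(W_k)},\qquad e_I:=\tilde\theta_I-\theta_I-\xi_I .\]
Note that $E\xi_I^2\lesssim1/(nh)$.

\begin{lemma}\label{lem:exp}
If $|\hat\mu_{Ik}-\mu_I(W_k)|\le\varepsilon$ for all $k$, where $\varepsilon>0$ is non-random, then
\[E|e_I|\lesssim n^{-1/2}+\frac{(m^{-1/6}+\varepsilon m^{1/2})\,\Omega_I}{\sqrt{nh}}+\Big(\varepsilon+\frac{m^{1/3}}{\sqrt{nh}}\Big)\beta_I .\]
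\end{lemma}

\begin{proof}
Rearranging \eqref{eq:aipw} gives
\begin{align*}
e_I={}&\frac1n\sum_k\{\mu_I(W_k)-\theta_I\}+\frac1n\sum_k\{\mu_I(W_k)-\hat\mu_{Ik}\}\{1_I(A_k)\omega_{Ik}-1\}\\
&+\frac1n\sum_k1_I(A_k)\{Y_k-\mu_I(W_k)\}\{\omega_{Ik}-1/\pi_I(W_k)\}.
\end{align*}
The first term has mean absolute value at most $n^{-1/2}$. We bound the other two separately over each group $s$.

In the second term, write
\[1_I(A_k)\omega_{Ik}-1=\{1_I(A_k)\omega_{Ik}-X_k\}+\{X_k-E(X_k\mid\mathcal G)\}+\{E(X_k\mid\mathcal G)-1\}.\]
Given $\mathcal G$ and the data in group $s+1$, the first of these pieces is centered and independent across $k\in s$, with variance at most $2KX_k^2/h$. Lemma~\ref{lem:weights} controls all three pieces and yields the bound $\varepsilon[\Omega_I\{m/(nh)\}^{1/2}+\beta_I]$, up to a constant.

Under the same conditioning, the summands of the third term are independent and centered. Its mean absolute value is therefore at most a constant times $(nh)^{-1/2}\{n^{-1}\sum_kE(X_k-1)^2\}^{1/2}$. Interpolating between first and fourth moments gives
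\[\Big\{\frac1n\sum_kE(X_k-1)^2\Big\}^{1/2}\lesssim\Omega_I^{2/3}(\Omega_Im^{-1/2}+\beta_I)^{1/3}\lesssim\Omega_Im^{-1/6}+m^{1/3}\beta_I .\]
The last step uses $x^{2/3}y^{1/3}\le x+y$ with $x=\Omega_Im^{-1/6}$ and $y=m^{1/3}\beta_I$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:upper}}

Write $\Av z_I:=h\sum_Iz_I$ for an average over bins. Isotonic regression does not increase the $\ell_1$ distance to any non-decreasing vector \citep[Theorem 1.6.1]{rwd}. Applying this to $(\bar\theta_I)$ gives
\begin{equation}\label{eq:contract}
\|\theta_n-\theta_0\|_1\le2\Av|\tilde\theta_I-\bar\theta_I|+2h .
\end{equation}

\paragraph{Weighted versions.} We first show, for general $m$, that
\begin{equation}\label{eq:av}
\Av|\theta_I-\bar\theta_I|\lesssim h,\qquad\Av\Omega_I\lesssim1,\qquad
\Av\beta_I\lesssim\begin{cases}h^{-1}\{m/(nh)\}^{1/d}&\text{in }\mathcal M_{12},\\ \{m/(nh)\}^{1/d}&\text{in }\mathcal M_{22},\\ (m/n)^{1/\max(d,3)}&\text{in }\mathcal M_{31}.\end{cases}
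\end{equation}
In the first two models, this is immediate from Lemma~\ref{lem:var}(a) and (c).

Consider $\mathcal M_{31}$. Each level-$j$ interval contains $h_j/h$ bins, so
\begin{equation}\label{eq:nu}
\Av\nu(I_j)\lesssim h_j,\qquad0\le j\le J .
\end{equation}
With $j=J$, Lemma~\ref{lem:var}(b) gives the first bound in \eqref{eq:av}. The definition of the levels gives
\[h_{j-1}^2/2\le h_j\le2^{-2^{j-1}},\qquad1\le j\le J .\]
Telescoping the product that defines $\Omega_I$ shows that $\Omega_I\le1+\sum_jK^{4j}v_j$. Hence $\Av\Omega_I\lesssim1+\sum_jK^{4j}h_{j-1}\lesssim1$. With $d':=\max(d,3)$, \eqref{eq:ell} and $m/(nh_j)\le1$ give
\[\Av\beta_I\lesssim\frac1n+\sum_j(4K^4)^jh_{j-1}\Big(\frac m{nh_j}\Big)^{1/d'}\lesssim\Big(\frac mn\Big)^{1/d'}\sum_j(4K^4)^jh_{j-1}^{1/3}\lesssim\Big(\frac mn\Big)^{1/d'} .\]
Both series are bounded uniformly in $J$, because $h_j$ decreases doubly exponentially. This proves \eqref{eq:av}.

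Apply Lemma~\ref{lem:exp} with $m=\varepsilon=1$. Together with \eqref{eq:contract} and \eqref{eq:av}, it gives
\[E\|\theta_n-\theta_0\|_1\lesssim h+(nh)^{-1/2}+\Av\beta_I .\]
Since $n^{-\rho}/2<h\le n^{-\rho}$, each term is $O(n^{-\rho})$ in each of the three models. The models $\mathcal M_{32}$ and $\mathcal M_{33}$ are contained in $\mathcal M_{31}$.

\paragraph{Matching version.} Assume (R3), and let $I$ have endpoints $a'<a''$. We have
\[E(Y_{k^+}\mid\mathbf W)=\sum_{l=1}^{n-1}q_{kl}\,\mu_I(W_{k+l}),\qquad q_{kl}:=P(k^+=k+l\mid\mathbf W)\le2Kh\,e^{-(l-1)h/(2K)},\]
and $1-\sum_lq_{kl}\le e^{-(n-1)h/(2K)}$. Bound $\mu_I$ below by $\mu_0(a',\cdot)$ and above by $\mu_0(a'',\cdot)$, and apply Lemma~\ref{lem:order} to these two monotone functions. This yields
\[E\big|E(\tilde\theta_I\mid\mathbf W)-\bar\theta_I\big|\lesssim\theta_0(a'')-\theta_0(a')+(nh)^{-1/d}+n^{-1/2}.\]
The argument with disjoint arcs in Lemma~\ref{lem:weights} shows that the conditional covariance of two summands at lag $l$ is $O(e^{-chl}+e^{-ch(n-l)})$ for some $c>0$. Thus $\mathrm{Var}(\tilde\theta_I\mid\mathbf W)\lesssim1/(nh)$. By \eqref{eq:contract}, the risk is at most a constant times $h+(nh)^{-1/d}+(nh)^{-1/2}\lesssim n^{-\rho}$. \qed

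\subsection*{Proof of Theorem~\ref{thm:lower}}

In every construction, $W$ is uniform on $[0,1]^d$, $Y$ is binary with conditional mean $\mu$, and $A\in[0,1]$ has a conditional Lebesgue density $\pi$ with $|\pi-1|\le2d\zeta$. We fix $\zeta\in(0,1/(4d))$ small enough that (P) holds. The marginal law of $A$ need not be uniform, but the order restrictions do not depend on its scale. Its density is at least $1/2$, so it suffices to bound the Lebesgue $L_1$ risk.

Because the models are nested, six bounds suffice: the exponents $1/(2d+1)$ in $\mathcal M_{12}$, $1/(d+1)$ in $\mathcal M_{23}$ and $1/d$ in $\mathcal M_{33}$, all for $d\ge2$; constant bounds in $\mathcal M_{02}$ and $\mathcal M_{21}$; and the cube-root bound in $\mathcal M_{33}$.

\paragraph{A general bound.} Divide $[0,1]^d$ into cubes of side $1/r$. Take $H$ disjoint dose intervals of length $h$, and attach at least $N$ cubes to each. A \emph{block} is the product of an interval and an attached cube. Fix $c_0\in\{1-\zeta,1\}$, and give each block a parameter $x\in[-1,1]$. On the block, set
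\begin{equation}\label{eq:block}
(\pi,\mu)=\begin{cases}\big(c_0-\zeta x,\ y(x)\big)&\text{on the left half of the interval},\\ \big(c_0+\zeta x,\ 1\big)&\text{on the right half},\end{cases}
\qquad y(x):=\frac{c_0-\zeta}{c_0-\zeta x}\in(0,1].
\end{equation}
Outside the blocks, $(\pi,\mu)$ must not depend on the parameters.

For an integer $M\ge1$, put $x_i:=-1+2i/(M+1)$ for $0\le i\le M+1$. Let $\Pi_0$ and $\Pi_1$ give mass $2^{-M}\binom{M+1}i$ to $x_i$, for even and odd $i$ respectively. Their difference is a finite difference of order $M+1$, so their first $M$ moments agree. The identity $\sum_{i=0}^k(-1)^i\binom ki/(z+i\delta)=k!\,\delta^k/\prod_{i=0}^k(z+i\delta)$ gives
\[\Delta_M:=\Big|\int y\,d(\Pi_0-\Pi_1)\Big|=\frac{(c_0-\zeta)\,(M+1)!\,\{2\zeta/(M+1)\}^{M+1}}{2^M\prod_{i=0}^{M+1}(c_0-\zeta x_i)}\ge e^{-CM}.\]

\begin{lemma}\label{lem:lower}
Suppose that every choice of the parameters gives a distribution in the model. If $n(nhr^{-d})^M\le1/4$ and $N\Delta_M^2\ge16$, then $\mathcal R_n\gtrsim HhNr^{-d}\Delta_M$.
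\end{lemma}

\begin{proof}
Draw an independent fair bit $\sigma_I$ for each interval $I$. Given the bits, draw the parameters of the blocks of $I$ independently from $\Pi_{\sigma_I}$.

Each block has probability $c_0hr^{-d}$, whatever its parameter. By a union bound, the event that no block holds more than $M$ observations has probability at least $1-n(nhr^{-d})^M\ge3/4$. In \eqref{eq:block}, both $\pi\mu$ and $\pi(1-\mu)$ are affine in $x$. On this event, the likelihood is thus a product over blocks of polynomials of degree at most $M$. Its prior average does not depend on the bits.

Let $I$ have $N_I$ blocks, and let $a$ lie in its left half. Then $\theta(a)$ is a constant plus $r^{-d}\sum y(x)$, where the sum is over these blocks. Its conditional mean given $\sigma_I$ takes two values at distance $D:=N_Ir^{-d}\Delta_M$. Its mean absolute deviation from this conditional mean is at most $r^{-d}\sqrt{N_I}/2\le D/8$. Every estimator therefore satisfies
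\[E|\hat\theta(a)-\theta(a)|\ge\frac34\cdot\frac D2-\frac D8=\frac D4 .\]
Integrate over the left halves of the intervals.
\end{proof}

Index the cubes by $\{0,\dots,r-1\}^d$, and let the \emph{layer} $\lambda$ of a cube be the sum of its indices. If $w\le w'$ lie in distinct cubes, then $w'$ has the strictly larger layer. In the next three constructions, $d\ge2$ and $M:=\lceil\sqrt{\log(4n)}\rceil$. In each of them, $nhr^{-d}\le e^{-M}$ and $N$ is at least a positive power of $n$. Both numerical conditions of Lemma~\ref{lem:lower} then hold for large $n$.

\paragraph{Usual stochastic order: the model $\mathcal M_{12}$.} Let $H:=\lceil(ne^M)^{1/(2d+1)}\rceil$, $r:=H^2$ and $h:=1/(3H)$. Write $\tau:=(a-1/3)/h$, which runs over $[0,H]$ on the middle third of the doses. Let $\varphi_x$ be the continuous function that equals $0$ on $(-\infty,0]$, has slope $1+x$ on $(0,1/2)$ and slope $1-x$ on $(1/2,1)$, and equals $1$ on $[1,\infty)$.

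Consider a cube with parameter $x$ and layer $\lambda=qH+i$, where $0\le i<H$. Attach it to the dose interval on which $H-1-i<\tau\le H-i$. On the middle third, define its survival function by
\[S(a\mid w):=1-a+\zeta h\,\{q+\varphi_x(\tau+i-H+1)\}.\]
Extend $S$ linearly to the outer thirds, with $S(0\mid w)=1$ and $S(1\mid w)=0$. Since $q<dH$, we have $|\pi-1|\le2d\zeta$. The density has the form \eqref{eq:block} with $c_0=1-\zeta$ on the block, and it does not depend on $x$ elsewhere.

To check (E1), consider a cube in a larger layer. If its $q$ is larger, then its expression in braces is at least as large, since $0\le\varphi_x\le1$. If its $q$ is the same, then its $i$ is larger, so its $\varphi$ term equals $1$ whenever that of the first cube is positive. The ordering passes to the outer thirds by linearity.

Let $\mu$ equal $0$ before the attached interval, $y(x)$ on its left half, and $1$ afterwards. Then (R2) holds. Since $H$ divides $r$, each interval has $N=r^d/H$ cubes. Lemma~\ref{lem:lower} gives
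\[\mathcal R_n\gtrsim\Delta_M/H\ge n^{-1/(2d+1)}\exp(-C\sqrt{\log n}).\]

\paragraph{Hazard rate order: the model $\mathcal M_{23}$.} Let $H:=\lceil(ne^M)^{1/(d+1)}\rceil$, $r:=2H$ and $h:=1/(3H)$, with $\tau$ as above. On $[0,1/3]$, set $(\pi,\mu)=(1,0)$. On $(1/3,2/3]$, put $u:=\tau+\lambda-2H+1$ and proceed as follows:
\begin{itemize}
\item if $u\le0$, set $(\pi,\mu)=(1,0)$;
\item if $0<u\le1$, use \eqref{eq:block} with $c_0=1-\zeta$;
\item if $u>1$, set $(\pi,\mu)=(1-2\zeta,1)$.
\end{itemize}
On $(2/3,1]$, set $\mu=1$ and spread the remaining exposure mass uniformly. This mass does not depend on the parameters.

Moving to a larger layer raises $u$ by at least one. Hence (R3) holds, and on $[0,2/3]$ the density $\pi$ is non-increasing in $w$. On that interval $S$ is therefore non-decreasing in $w$, and the hazard $\pi/S$ is non-increasing in $w$. On $(2/3,1)$, the hazard is $1/(1-a)$ for all $w$. This proves (E2).

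The $H$ intervals are attached to the layers $H,\dots,2H-1$. Each of these layers contains $\binom{\lambda+d-1}{d-1}\gtrsim r^{d-1}$ cubes. Lemma~\ref{lem:lower} gives $\mathcal R_n\gtrsim\Delta_M/H\ge n^{-1/(d+1)}\exp(-C\sqrt{\log n})$.

\paragraph{Likelihood ratio order: the model $\mathcal M_{33}$.} Take $H=h=c_0=1$ and $r:=\lceil(ne^M)^{1/d}\rceil$. Attach the cubes of layer $r-1$ to the single interval $[0,1]$. Let $z(w)$ equal $-1$ below this layer, the block parameter $x$ on it, and $1$ above it. Set $\pi=1-\zeta z$ on $[0,1/2]$ and $\pi=1+\zeta z$ on $(1/2,1]$. Since $z$ is non-decreasing, (E3) holds.

On $[0,1/2]$, let $\mu$ equal $0$ below the layer, $y(x)$ on it, and $1$ above it. On $(1/2,1]$, let $\mu=1$. Then (R3) holds, $N\gtrsim r^{d-1}$, and $\mathcal R_n\gtrsim\Delta_M/r\ge n^{-1/d}\exp(-C\sqrt{\log n})$.

\paragraph{The models with $\gamma=0$.} For $\mathcal M_{02}$, take $H=h=c_0=M=1$, attach every cube, and let $r$ be large. Condition (R2) holds, and Lemma~\ref{lem:lower} gives $\mathcal R_n\gtrsim\Delta_1$.

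For $\mathcal M_{21}$, divide $[0,1/2]$ into $H$ equal intervals, each with an independent fair sign. Let $x(a)$ equal that sign on the left half of the interval and its negative on the right half. With $w^{(1)}$ the first coordinate of $w$, set, for $a\le1/2$,
\[(\pi,\mu)=\begin{cases}\Big(1,\ \dfrac12+\dfrac{\zeta x(a)}{2(1-\zeta^2)}\Big)&\text{if }w^{(1)}\le1/2,\\[2ex]\Big((1-\zeta)\{1+\zeta x(a)\},\ \dfrac1{2\{1+\zeta x(a)\}}\Big)&\text{if }w^{(1)}>1/2.\end{cases}\]
For $a>1/2$, set $\mu=1$ and spread the remaining exposure mass uniformly. Let $P_*$ be defined by the same formulas with $x\equiv0$. Condition (E2) holds for all these distributions, by the hazard argument above.

On $[0,1/2]$, the curve $\theta$ equals $1/2$ under $P_*$, and it equals $1/4+1/\{4(1-\zeta^2)\}$ under every choice of signs. On $(1/2,1]$ it equals $1$. Thus (R1) holds. The joint density is affine in each sign and averages to that of $P_*$. The mixture over signs of the $n$-sample laws therefore agrees with $P_*^n$ on the event that no interval holds two observations. This event has probability tending to one as $H\to\infty$. Hence $\mathcal R_n\gtrsim\zeta^2$.

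\paragraph{The cube-root bound.} This part is classical. Let $A$ be uniform and independent of $W$. On the $i$th of $H$ equal intervals, $0\le i<H$, let $\mu=1/4+(i+\sigma_i)/(2H)$ with $\sigma_i\in\{0,1\}$. These distributions lie in $\mathcal M_{33}$. Changing one bit changes the $n$-sample law by $O(n/H^3)$ in Kullback--Leibler divergence. With $H=\lceil Cn^{1/3}\rceil$ for a large $C$, Assouad's lemma gives $\mathcal R_n\gtrsim1/H$. \qed

\subsection*{Proof of Theorem~\ref{thm:limit}}

By (A2), there is a non-random sequence $\varepsilon=o(t_n^{-6})$ that bounds the outcome regression error with probability tending to one. We may truncate $\hat\mu_{Ik}$ to lie within $\varepsilon$ of $\mu_I(W_k)$, as this changes the estimator with vanishing probability. Lemma~\ref{lem:exp} then applies.

\paragraph{Local averages.} For $x\ge h$, now let $\Av z_I$ denote $h/x$ times the sum of $z_I$ over the bins that meet $[a-x,a+x]$. We claim that \eqref{eq:av} holds for this average, uniformly in $x$. By (A1) and the monotonicity of $\theta_0$,
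\begin{equation}\label{eq:lin}
|u-a|\lesssim|\theta_0(u)-\theta_0(a)|\lesssim|u-a|,\qquad u\in[0,1].
\end{equation}
With Lemma~\ref{lem:var}, this proves the claim in cases (i) and (ii).

In case (iii), it suffices to verify \eqref{eq:nu}. Condition (A3) gives $\nu([a-x,a+x])\lesssim x$ for all $x>0$. If $h_j\le x$, then $\Av\nu(I_j)\le(h_j/x)\,\nu([a-3x,a+3x])\lesssim h_j$. If $h_j>x$, then every ancestor involved lies within $3h_j$ of $a$, so $\nu(I_j)\lesssim h_j$ for each of them. The claim follows.

With the stated choices of $b$ and $m$, we have $h\le n^{-1/3}/t_n$ and $(nh)^{-1/2}\lesssim t_n^{1/2}n^{-1/3}$. In each of cases (i)--(iii), \eqref{eq:av} gives $\Av\beta_I\lesssim t_n^6n^{-1/3}$. Lemma~\ref{lem:exp} therefore yields, uniformly in $x\ge h$,
\begin{equation}\label{eq:rem}
\Av E|\tilde\theta_I-\bar\theta_I-\xi_I|\lesssim\{t_n^{-1/6}+\varepsilon t_n^6+o(1)\}\,n^{-1/3}=o(n^{-1/3}).
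\end{equation}

\paragraph{The local process.} Number the bins consecutively, so that bin $0$ contains $a$. Put $\eta:=hn^{1/3}$, which tends to zero. Let $Z_n$ be the piecewise linear process with $Z_n(0)=0$ and
\[Z_n(i\eta)-Z_n((i-1)\eta)=n^{2/3}h\,\{\tilde\theta_i-\theta_0(a)\}.\]
Before truncation to $[0,1]$, the variable $n^{1/3}\{\theta_n(a)-\theta_0(a)\}$ is the left derivative at zero of the greatest convex minorant of $Z_n$. The truncation does not affect the limit, because (A1) implies $0<\theta_0(a)<1$.

Write $Z_n=Z_{n1}+Z_{n2}+Z_{n3}$, where the three parts accumulate $\bar\theta_i-\theta_0(a)$, $\xi_i$ and $\tilde\theta_i-\bar\theta_i-\xi_i$, respectively. By (A1), $Z_{n1}(u)\to\theta_0'(a)u^2/2$ uniformly on compact sets. By \eqref{eq:lin}, $Z_{n1}(u)\gtrsim u^2$ at all points of its domain with $|u|\ge1$. By \eqref{eq:rem}, $E\sup_{|u|\le T}|Z_{n3}(u)|=o(1)\,T$, uniformly in $T\ge1$.

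Given the confounders and the bin of each exposure, $Z_{n2}$ is built from independent centered summands of size $O(n^{-1/3})$. By (A1) and dominated convergence,
\[h\,E_0\left\{\frac{\mathrm{Var}_0(Y\mid A\in I,W)}{\pi_I(W)}\right\}\longrightarrow\kappa_0(a),\]
uniformly over the bins within $O(n^{-1/3})$ of $a$. At grid points tending to $u$, the conditional variance of $Z_{n2}$ thus has mean tending to $\kappa_0(a)|u|$. This conditional variance is a sum of independent non-negative terms of size $O(n^{-2/3})$, so it converges in probability to the same limit.

The functional central limit theorem for bounded independent summands now shows that $Z_{n2}$ converges in distribution on compact sets to $\kappa_0(a)^{1/2}\mathbb B$, where $\mathbb B$ is a two-sided standard Brownian motion. In addition, Doob's inequality gives $E\sup_{|u|\le T}|Z_{n2}(u)|\lesssim\sqrt T$ for $T\ge1$.

\paragraph{Conclusion.} Fix $z\in\mathbb R$, and let $\hat u_n$ be the largest minimizer of $Z_n(u)-zu$. For all large $q$, the preceding bounds and Markov's inequality give
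\[P(2^q\le|\hat u_n|<2^{q+1})\lesssim(2^{q/2}+2^q)/4^q .\]
Hence $\hat u_n$ is tight. We use Theorem~3.2.2 of \citet{vw}: tight minimizers converge in distribution if the processes converge on compact sets to a continuous process with a unique minimizer. Combined with Brownian scaling, it gives
\[\hat u_n\stackrel{d}{\longrightarrow}\mathop{\mathrm{argmin}}_u\Big\{\kappa_0(a)^{1/2}\mathbb B(u)+\tfrac12\theta_0'(a)u^2-zu\Big\}\stackrel{d}{=}\frac z{\theta_0'(a)}+\Big\{\frac{4\kappa_0(a)}{\theta_0'(a)^2}\Big\}^{1/3}\mathbb W .\]
The left derivative at zero of the convex minorant of $Z_n$ is at most $z$ exactly when $\hat u_n\ge0$. Since $\mathbb W$ has a continuous symmetric distribution,
\[P\big(n^{1/3}\{\theta_n(a)-\theta_0(a)\}\le z\big)\longrightarrow P\big(\{4\theta_0'(a)\kappa_0(a)\}^{1/3}\,\mathbb W\le z\big).\]
This holds for every $z$, which proves the theorem. \qed

\end{document}
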